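# Beyond External Regret via Blackwell Approachability: Characterizing Regret Matching, Regret Matching⁺, and Their Predictive Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret matching (RM), regret matching⁺ (RM⁺), and their predictive variants all guarantee $O(\sqrt T)$ external regret. We determine what else they guarantee against arbitrary bounded losses. A *deviation* is a map that transforms the learner's mixed strategy. We characterize all deviations, continuous or not, against which RM⁺ has sublinear worst-case regret. They include an infinite-dimensional family of *selection deviations*, for which RM⁺ retains its external regret bound. Among continuous deviations on at least three actions, RM controls a strictly smaller class, which we identify exactly. With the previous loss as prediction, predictive RM and predictive RM⁺ control no continuous deviation beyond those accounted for by external regret.

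We then show that selection deviations characterize RM⁺. Every deterministic algorithm that controls them has the same worst-case long-run average as RM⁺ for every continuous function of the strategy and the loss. Hence no deterministic algorithm can keep the guarantees of RM⁺ and control even one more continuous deviation. On $n\ge24$ actions, keeping only the $2$-Lipschitz selection deviations and adding one smooth deviation that RM⁺ does not control forces regret $\Omega(T^{1-8/(n-7)})$.

## 1 Introduction

Large imperfect-information games are usually solved by counterfactual regret minimization, which runs a simplex regret minimizer at each decision point (Zinkevich et al. 2007). The preferred local algorithm has changed over time, from RM (Hart and Mas-Colell 2000) to RM⁺ (Tammelin 2014) to predictive RM⁺ (Farina, Kroer, and Sandholm 2021).

Farina, Kroer, and Sandholm explained where these algorithms come from. In the reduction from approachability (Blackwell 1956) to online linear optimization (Abernethy, Bartlett, and Hazan 2011), follow-the-regularized-leader (FTRL) produces RM and online mirror descent (OMD) produces RM⁺. Their predictive versions produce PRM and PRM⁺. That analysis gives the same regret bound with and without thresholding. It therefore leaves open which guarantees the choice of OMD adds, and whether predictions preserve them.

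We answer both questions in the framework of $\Phi$-regret (Greenwald and Jafari 2003; Stoltz and Lugosi 2007), where the learner is compared with transformations of its own play. Outside two-player zero-sum games, these comparisons determine which equilibrium notion the learners are guaranteed to approach. For continuous deviations on at least three actions, with the previous loss as prediction, the controlled classes are ordered as follows:

$$
\text{external}\;=\;\mathrm{PRM}\;=\;\mathrm{PRM}^+\;\subsetneq\;\mathrm{RM}\;\subsetneq\;\mathrm{RM}^+ .
$$

Three features of this classification stand out.

- **RM⁺ competes with many discontinuous benchmarks.** Fix any list of mixed strategies. In each round, replace the learner's strategy by the list item that has the largest inner product with it. The regret of RM⁺ against this rule is at most $\sqrt{nT}$, however long the list.
- **This property determines the worst-case long-run behavior of RM⁺.** An opponent who freely chooses the losses can attain the same long-run value of any continuous objective against all deterministic algorithms that control such rules. In particular, none of these algorithms controls more continuous deviations than RM⁺.
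- **Prediction removes all the additional continuous guarantees.** PRM⁺ is often the fastest of the four algorithms in zero-sum games, yet it controls fewer deviations than RM.

The closest earlier work concerns gradient methods. Ahunbay (2024) and Ahunbay and Bichler (2025) studied the guarantees of projected gradient dynamics against gradient fields. Cai et al. (2025) proved that gradient descent minimizes proximal regret. Soleymani, Farina, and Jaillet (2026) developed exact-form regret for gradient descent, mirror descent, and FTRL. We take the idea of classifying deviations by exactness from this line of work.

Those results do not transfer directly through the approachability reduction. A simplex deviation lifts to a field that is singular at the origin of the cone. Moreover, the effective step size of regret matching is set by the losses. This last point is why prediction changes the answer.

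## 2 Regret Minimizers, Predictions, and Deviations

Fix $n\ge2$. In round $t$, a deterministic algorithm outputs $x^t\in\Delta^n$ and observes a loss $\ell^t\in[0,1]^n$. Its Blackwell payoff is

$$
r^t=r(x^t,\ell^t),\qquad r(x,\ell):=\langle\ell,x\rangle\mathbf 1-\ell .
$$

We have $r^t\perp x^t$ and $\|r^t\|_\infty\le1$. Conversely, any $r\perp x^t$ with $\|r\|_\infty\le\frac12$ is produced by the loss $\frac12\mathbf 1-r$. Unmarked norms are Euclidean.

Each of the four algorithms keeps a state $z^t$, starting from $z^0=0$. It plays $x^t=\theta^t/\|\theta^t\|_1$, or the uniform strategy if $\theta^t=0$.

| Algorithm | $\theta^t$ | $z^t$ |
|---|---|---|
| RM | $[z^{t-1}]^+$ | $z^{t-1}+r^t$ |
| RM⁺ | $z^{t-1}$ | $[z^{t-1}+r^t]^+$ |
| PRM | $[z^{t-1}+r^{t-1}]^+$ | $z^{t-1}+r^t$ |
| PRM⁺ | $[z^{t-1}+r^{t-1}]^+$ | $[z^{t-1}+r^t]^+$ |

Here $r^0=0$. Thus PRM and PRM⁺ always use the previous loss as their prediction, as in the experiments of Farina, Kroer, and Sandholm (2021).

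A *deviation* is any map $\phi:\Delta^n\to\Delta^n$. The regret against it is

$$
R^T(\phi):=\sum_{t=1}^T\langle\ell^t,x^t-\phi(x^t)\rangle=\sum_{t=1}^T\langle r^t,\phi(x^t)\rangle .
$$

Let $W^T(\phi)$ be the supremum of $R^T(\phi)$ over loss sequences. It is nonnegative and nondecreasing in $T$, since a round with $r^t=0$ contributes nothing. An algorithm *controls* $\phi$ if $W^T(\phi)=o(T)$.

## 3 From Mirror Descent to Selection Deviations

**Definition 1 (Selection deviation).** Let $K$ be a nonempty compact subset of $\{q\in\mathbb R^n_{\ge0}:\|q\|_1\le1\}$. For each $x$, choose $q(x)\in\arg\max_{q\in K}\langle q,x\rangle$. The associated *selection deviation* is

$$
\psi(x)=q(x)+(1-\|q(x)\|_1)\,x .
$$

A single strategy $K=\{q\}$ gives an external deviation. The set of vertices gives purification, which plays the most likely action. Playing uniformly over the $k$ most likely actions is another example.

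**Proposition 1.** *RM⁺ satisfies $R^T(\psi)\le\|z^T\|_\infty\le\sqrt{nT}$ for all selection deviations $\psi$ simultaneously.*

*Proof.* Let $\sigma(z)=\max_{q\in K}\langle q,z\rangle$ and $q^t=q(x^t)$. Then $\sigma(z^{t-1})=\langle q^t,z^{t-1}\rangle$. Since $r^t\perp x^t$ and $r^t\le z^t-z^{t-1}$,

$$
\langle r^t,\psi(x^t)\rangle=\langle r^t,q^t\rangle\le\langle z^t-z^{t-1},q^t\rangle\le\sigma(z^t)-\sigma(z^{t-1}).
$$

Summing gives $R^T(\psi)\le\sigma(z^T)\le\|z^T\|_\infty$. Orthogonality also gives $\|z^t\|^2\le\|z^{t-1}\|^2+n$. ∎

The proof uses the fact that the strategy is proportional to the entire state. This holds for OMD on the cone. It fails for FTRL, whose strategy hides the negative coordinates, and it fails once a prediction is added.

## 4 Separating RM⁺, RM, and Their Predictive Variants

Let $S=\{p\in\mathbb R^n_{\ge0}:\|p\|=1\}$, and let $S^\circ$ be its strictly positive part. We identify $x\in\Delta^n$ with $p=x/\|x\|$. For nonzero $z\ge0$, we write $\phi(z)$ for $\phi(z/\|z\|_1)$.

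An *arc* is a unit-speed great-circle segment $\gamma:[0,a]\to S$. A *polygon* is a closed path made of finitely many arcs. Put

$$
f_\gamma(s)=\langle\phi(\gamma(s)),\gamma'(s)\rangle,\qquad
\kappa_\phi(\delta)=\sup_{\gamma:\ a\le\delta}\,[f_\gamma(0)-f_\gamma(a)]^+ .
$$

Suppose $\kappa_\phi(\delta)\to0$ as $\delta\to0$. Then $f_\gamma$ has one-sided limits everywhere, since otherwise it would drop by a fixed amount over arbitrarily short intervals. It is therefore Riemann integrable. We write $\int\phi$ for its integral along a path of arcs.

**Definition 2 (Conservative deviation).** A deviation $\phi$ is *conservative* if $\kappa_\phi(\delta)\to0$ as $\delta\to0$ and $\oint\phi=0$ on every polygon.

The first condition holds for every continuous deviation. For Lipschitz deviations, $\kappa_\phi(\delta)=O(\delta)$.

**Theorem 1 (RM⁺).** *RM⁺ controls a deviation $\phi$ if and only if $\phi$ is conservative. In that case,*

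$$
R^T(\phi)\le\sqrt{nT}\,\Big(7+10\sqrt T\,\kappa_\phi(T^{-1/2})\Big).
$$

*For each $\alpha\in(0,1]$, we have $W^T(\phi)=O(T^{1-\alpha/2})$ if and only if $\phi$ is conservative and $\kappa_\phi(\delta)=O(\delta^\alpha)$.*

**Theorem 2 (RM).** *RM controls a continuous deviation $\phi$ if and only if $\phi$ is conservative and, for every $i$, the coordinate $\phi_i$ is constant on the facet $\{x_i=0\}$.*

The facet condition comes from hidden negative regret. An opponent can lower coordinate $i$ while $\phi_i$ is small and raise it while $\phi_i$ is large. RM reacts to neither change.

**Theorem 3 (PRM and PRM⁺).** *With the previous loss as prediction, each of PRM and PRM⁺ controls a continuous deviation $\phi$ if and only if $\phi(x)=q+(1-\|q\|_1)x$ for a fixed $q\ge0$.*

The regret against such a map is a nonnegative combination of external regrets. The reason nothing else survives is that predictions let an opponent decrease the norm of the state as well as increase it. By doing these two things at different strategies, the opponent can profit from any nonlinearity while keeping the state bounded.

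Three smooth examples distinguish the cases.

- The map $\phi(x)_i=x_i^2/\|x\|^2$ is conservative, because $\langle\phi(p),dp\rangle=d(\sum_ip_i^3/3)$. Each $\phi_i$ vanishes on its facet. Thus RM and RM⁺ control it, and the predictive variants do not.
- The map $\phi(x)=x+(\mathbf 1/n-x)/\sqrt{1+\|x\|^2}$ is conservative. Up to a multiple of $x$, it is the gradient of $\frac1n\sqrt{\|z\|_1^2+\|z\|^2}$. For $n\ge3$ it violates the facet condition, so only RM⁺ controls it.
- For $n\ge3$, the swap $\phi(x)=x+x_1(e_2-e_1)$ is not conservative. At the uniform strategy, its form $x_1\,d(p_2-p_1)$ has exterior derivative $n^{-1/2}dp_1\wedge dp_2\ne0$.

Theorems 1–3 are proved in Appendices A–C.

## 5 Selection Deviations Characterize RM⁺

Proposition 1 has a converse. It accounts for every worst-case guarantee of RM⁺ on the long-run average of a continuous function. It also prevents any of those guarantees from being improved.

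**Theorem 4 (Characterization).** *For each continuous $g:\Delta^n\times[0,1]^n\to\mathbb R$ there is a number $V(g)$ with the following property. For every $\varepsilon>0$ there are selection deviations $\psi_1,\psi_2$, a constant $M>0$, and a map $\ell^*:\Delta^n\to[0,1]^n$ such that, for all $x$ and $\ell$,*

$$
g(x,\ell)\le V(g)+\varepsilon+M\langle r(x,\ell),\psi_1(x)\rangle,\tag{1}
$$

$$
g(x,\ell^*(x))\ge V(g)-\varepsilon-M\langle r(x,\ell^*(x)),\psi_2(x)\rangle.\tag{2}
$$

*Consequently, every deterministic algorithm that controls all selection deviations, including RM⁺, satisfies*

$$
\lim_{T\to\infty}\ \sup_{\ell^1,\dots,\ell^T}\ \frac1T\sum_{t=1}^Tg(x^t,\ell^t)=V(g).
$$

The proof, in Appendix D, solves the problem of steering a fixed-step version of RM⁺. It then encodes the value function of that problem in two sets $K$.

**Corollary 1 (Maximality).** *Let $\phi$ be a continuous deviation that RM⁺ does not control. There are a selection deviation $\psi$ and a constant $c>0$ such that every deterministic algorithm, on some loss sequence, has $\max\{R^T(\phi),R^T(\psi)\}\ge cT$ for all $T$.*

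*Proof.* Take $g(x,\ell)=\langle r(x,\ell),\phi(x)\rangle$. Since RM⁺ does not control $\phi$, we have $V(g)>0$. Set $\varepsilon=V(g)/2$ and play $\ell^t=\ell^*(x^t)$. Summing (2) gives $R^T(\phi)+MR^T(\psi_2)\ge TV(g)/2$. ∎

The deviation $\psi$ must be discontinuous, because any finite family of continuous deviations can be controlled by a fixed-point algorithm (Stoltz and Lugosi 2007). If we keep only Lipschitz selection deviations, the obstruction appears in the rate.

**Theorem 5 (Maximality for Lipschitz deviations).** *Let $n\ge24$. Let $\phi$ be continuous, infinitely differentiable in the relative interior of $\Delta^n$, and not conservative. There is $c>0$ such that, for all sufficiently large $T$ and every deterministic algorithm, some loss sequence and some $2$-Lipschitz selection deviation $\psi$ satisfy*

$$
\max\{R^T(\phi),R^T(\psi)\}\ge c\,T^{\,1-8/(n-7)}.
$$

Thus one extra deviation raises the optimal regret exponent from $1/2$ to a value that tends to $1$ with $n$. The proof, in Appendix E, uses the circulation of $\phi$ to simulate an arbitrary Brouwer fixed-point problem in about $n/2$ dimensions.

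## 6 Consequences for Games

Consider a finite normal-form game with losses in $[0,1]$ and at most $n$ actions per player. Let all players run RM⁺ simultaneously. A mediator draws one of the first $T$ rounds uniformly and tells each player its mixed strategy from that round. By Proposition 1, no player gains more than $\sqrt{n/T}$ from any selection deviation. This strengthens the usual coarse correlated equilibrium guarantee. It also gives a bound on swap regret.

**Corollary 2.** *The swap regret of RM⁺ is at most*

$$
3\sqrt{nT}+9\sum_{t=1}^T\big(1-\|x^t\|_\infty\big).
$$

*Hence, if this sum is $o(T)$ for every player, the empirical distribution of play approaches the set of correlated equilibria.*

*Proof.* Fix $\pi:[n]\to[n]$ and take $K=\{(2e_j+e_{\pi(j)})/3:j\in[n]\}$. The gain of $\pi$ in one round is $\sum_kx_kr_{\pi(k)}$. If item $j$ is selected, this gain exceeds $3\langle r,q(x)\rangle$ by

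$$
\sum_kx_k(r_{\pi(k)}-r_{\pi(j)})-2r_j\le3(1-x_j).
$$

If $x_i>2/3$, then item $i$ is selected, because $2x_i>2(1-x_i)+x_i$. If there is no such $i$, then $3\le9(1-\|x\|_\infty)$. Sum over rounds and apply Proposition 1. ∎

For $n\ge3$, RM has no such bound. Appendix B gives sequences on which all but $O(1)$ of its iterates are pure and its swap regret is linear.

## 7 Conclusions and Future Research

We determined all deviations controlled by RM⁺, and all continuous deviations controlled by RM, PRM, and PRM⁺. Choosing OMD in the approachability reduction yields guarantees to which no deterministic algorithm can add a continuous deviation. Adding the previous-loss prediction reduces the continuous guarantees to external regret.

Our lower bounds use arbitrary loss sequences, so they do not compare convergence speeds in self-play. They also do not cover learners that randomize secretly over mixed strategies. Several questions remain. Do the separations occur in self-play in natural games? Can one algorithm combine a predictive external regret bound with control of all selection deviations? What is the corresponding classification for sequence-form strategies?

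## Additional Bibliographic Remarks

1. Farina et al. (2023) identified the instability of PRM⁺ near the origin. Zhang, Anagnostides, and Sandholm (2025) emphasize that the norm of its state can decrease, whereas that of the positive regrets of RM and RM⁺ cannot. We use both facts.
2. The facet construction in Theorem 2 adapts the exploitation of mean-based learners studied by Deng, Schneider, and Sivan (2019). The first condition of Definition 2 is a spherical form of strict submonotonicity (Spingarn 1981).
3. Arunachaleswaran, Collina, and Schneider (2024) showed that all no-swap-regret algorithms are asymptotically equivalent in the outcomes an opponent can induce. Theorem 4 is an analogous statement for RM⁺. Its proof uses a form of sup-convolution from the theory of viscosity solutions (Crandall, Ishii, and Lions 1992).
4. Extracting fixed points from a regret minimizer is due to Hazan and Kale (2007). Lemma 4 adapts the oscillation technique of Nash (1954).

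## A Analysis of RM⁺

Throughout the appendices, $c$ and $C$ denote positive constants that may depend on $n$ and on the fixed deviation or objective.

### Upper bound

For RM or RM⁺, write $y^t=[z^t]^+$, $N_t=\|y^t\|$, and $d^t=y^t-y^{t-1}$.

**Lemma 1.** *We have $N_{t-1}^2+\|d^t\|^2\le N_t^2\le N_{t-1}^2+\|r^t\|^2$. In particular, $N_T\le\sqrt{nT}$.*

*Proof.* On the support of $y^{t-1}$ we have $d^t\ge r^t$. Hence $\langle d^t,y^{t-1}\rangle\ge0$, which gives the first inequality. The second follows from $0\le y^t\le[y^{t-1}+r^t]^+$ and $r^t\perp y^{t-1}$. ∎

**Lemma 2.** *If $\phi$ is conservative, then both algorithms satisfy*

$$
\sum_{t=1}^T\langle d^t,\phi(x^t)\rangle\le N_T\Big(7+10\sqrt T\,\kappa_\phi(T^{-1/2})\Big).
$$

*Proof.* Integrals of $\phi$ are path independent, so they are the increments of a function $h:S\to\mathbb R$. Since $\|\phi\|\le1$ and arcs have length at most $\pi/2$, we may take $0\le h\le2$.

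Let $\delta=T^{-1/2}$ and $\kappa=\kappa_\phi(\delta)$. Consider an arc of length $a$ from $p$ to $p'$. Subdividing it gives $f_\gamma(0)-f_\gamma(s)\le\kappa(1+s/\delta)$. Also, $\|p'-p-a\gamma'(0)\|\le a^2/2$. Therefore

$$
\langle\phi(p),p'-p\rangle\le h(p')-h(p)+\kappa\,(a+a^2/\delta)+a^2/2.\tag{3}
$$

A round with $N_{t-1}=0$ contributes at most $N_t-N_{t-1}$ to the sum in the lemma. In any other round, let $p_t=y^t/N_t$, and let $a_t$ be the angle between $p_{t-1}$ and $p_t$. Then

$$
\langle d^t,\phi(x^t)\rangle\le(N_t-N_{t-1})+N_t\langle\phi(p_{t-1}),p_t-p_{t-1}\rangle.\tag{4}
$$

Since $N_t\sin a_t\le\|d^t\|$, we have $N_ta_t\le2\|d^t\|$. Lemma 1 gives

$$
\sum N_ta_t\le2\sqrt T\,N_T,\qquad
\sum N_ta_t^2\le4\sum\frac{N_t^2-N_{t-1}^2}{N_t}\le8N_T .
$$

Finally, $\sum N_t(h(p_t)-h(p_{t-1}))\le2N_T$, because $N_t$ is nondecreasing and $0\le h\le2$. Substitute (3) into (4) and sum. ∎

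For RM⁺ we have $r^t\le d^t$. Since $\phi\ge0$, Lemma 2 proves the bound in Theorem 1 and both of its "if" statements.

### Steering the state

Each of the four algorithms can be brought to the state $s\mathbf 1$, with last payoff zero, for any $s\in(0,\frac14]$. First use the payoff $s(e_1-e_2)$, followed by zero. The strategy is now $e_1$, so one payoff can raise all other coordinates to $s$. Finish with another zero payoff.

Suppose RM or RM⁺ has state $N\gamma(0)$, where $\gamma$ is an arc of length $a<\pi/2$. A *turn* along $\gamma$ is the payoff

$$
r=N\tan(a)\,\gamma'(0).
$$

It is feasible when $N\tan a\le\frac12$. It moves the state to $N\gamma(a)/\cos a$ without thresholding, and it adds $N\tan(a)f_\gamma(0)$ to the regret. We will use $1/\cos a\le e^{a^2}$ for $a\le1$.

Each turn increases the squared norm by $\|r\|^2$. Finitely many turns can therefore reach any direction in $S$ with arbitrarily large norm.

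### Necessity of the modulus condition

Fix an arc $\gamma$ of small length $a$ with $\mu:=f_\gamma(0)-f_\gamma(a)\ge0$. Put $N=1/(20a)$. We construct a random loss sequence in three phases.

*Increasing the norm.* In each round, choose $v\perp x^t$ with $\|v\|=\frac12$, and use $r^t=\pm v$ with a fair random sign. Stop when $N_t\ge N$ or after $\lceil32N^2\rceil$ rounds. The expected regret of this phase is zero. The probability space is finite, so no measurability of $\phi$ is needed.

By Lemma 1, each increment of $N_t^2$ lies between $\|[r^t]^+\|^2$ and $\frac14$. Its conditional mean is at least $\frac18$. The expected duration is thus at most $8(N^2+\frac14)$, and the norm reaches $N$ with probability at least $\frac12$. If it does not, use zero payoffs from then on.

*Moving to the arc.* Reach the direction $\gamma(0)$ by $\lceil20N\rceil$ equal turns. For small $a$ these turns are feasible, leave the norm in $[N,2(N+1)]$, and contribute regret at least $-CN$.

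*Oscillating.* Make $\lfloor1/(2a^2)\rfloor$ round trips along $\gamma$, with one turn in each direction. The norm stays in $[N,2e(N+1)]$, so all turns are feasible. A round trip that starts at norm $N'$ contributes

$$
N'\tan(a)\left(f_\gamma(0)-\frac{f_\gamma(a)}{\cos a}\right)\ge\frac\mu{20}-Ca^2 .
$$

For small $a$, the three phases take at most $2a^{-2}$ rounds. Taking expectations gives

$$
W^{\lceil2a^{-2}\rceil}(\phi)\ge c\mu a^{-2}-Ca^{-1},
$$

with constants independent of the arc. Thus $W^T=o(T)$ implies $\kappa_\phi(\delta)\to0$. Likewise, $W^T=O(T^{1-\alpha/2})$ implies $\kappa_\phi(\delta)=O(\delta^\alpha)$.

### Necessity of zero circulation

Suppose $\kappa_\phi(\delta)\to0$ but some polygon has $I=\oint\phi\ne0$. Orient it so that $I>0$. Bring the state to one of its vertices with large norm $N$.

Traverse each side of length $L$ in $\lceil20NL\rceil$ equal turns. One lap takes $O(N)$ rounds and multiplies the norm by $1+O(1/N)$, so the turns are feasible. Its regret is $N(I+o(1))$ as $N\to\infty$, by convergence of Riemann sums. Repeat, using the current norm at the start of each lap. The regret grows linearly. This completes the proof of Theorem 1. ∎

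## B Analysis of RM

**Necessity in Theorem 2.** The laps of Appendix A never leave the nonnegative orthant, so they apply to RM as well. Hence a continuous deviation controlled by RM is conservative.

Suppose $x_i=x_i'=0$ and $\phi_i(x)>\phi_i(x')$. Use the following sequence.

1. Bring the state to a positive multiple of $x'$.
2. Use the payoff $-e_i/2$ for $k$ rounds.
3. Turn the positive part of the state from $x'$ to $x$ within the facet.
4. Use the payoff $e_i/2$ for $k$ rounds.

RM plays $x'$ throughout step 2 and $x$ throughout step 4. Steps 1 and 3 do not depend on $k$. The regret after $2k+O(1)$ rounds is therefore $\frac k2(\phi_i(x)-\phi_i(x'))-O(1)$.

Taking $x'=e_1$, $x=e_2$, $i=3$, and the swap from action 2 to action 3 gives the example mentioned in Section 6.

**Sufficiency.** Let $q_i\ge0$ be the value of $\phi_i$ on $\{x_i=0\}$. Put $w^t=y^t-z^t\ge0$. Since $r^t=d^t-(w^t-w^{t-1})$,

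$$
R^T(\phi)=\sum_t\langle d^t,\phi(x^t)\rangle-\langle w^T,q\rangle-\sum_t\langle w^t-w^{t-1},\phi(x^t)-q\rangle .
$$

The first term is at most $o(T)$, uniformly over sequences, by Lemma 2. The second is nonpositive.

Consider the last sum. The first nonzero payoff is orthogonal to $\mathbf 1$, so it makes $y^t$ nonzero. That round contributes $O(1)$. In later rounds, coordinate $i$ contributes only if $x_i^t>0$. In that case $w_i^{t-1}=0$ and $0\le w_i^t\le1$. Moreover, $\langle y^{t-1},w^t\rangle=\langle y^{t-1},d^t\rangle\ge0$, so

$$
\langle x^t,w^t\rangle\le\frac{\langle y^{t-1},d^t\rangle}{N_{t-1}}\le N_t-N_{t-1}.
$$

By uniform continuity, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $|\phi_i(x)-q_i|\le\varepsilon+C_\varepsilon x_i$. The last sum is thus at most $n\varepsilon T+C_\varepsilon\sqrt{nT}+O(1)$ in absolute value. Since $\varepsilon$ is arbitrary, RM controls $\phi$. ∎

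## C Analysis of Predictive RM and RM⁺

If $\phi(x)=q+(1-\|q\|_1)x$ with $q\ge0$, then $R^T(\phi)=\langle q,\sum_tr^t\rangle$. Theorem 3 of Farina, Kroer, and Sandholm (2021) bounds each coordinate of $\sum_tr^t$ by $(2\sum_t\|r^t-r^{t-1}\|^2)^{1/2}=O(\sqrt T)$. This proves sufficiency.

For necessity, suppose that one of the two algorithms controls a continuous deviation $\phi$.

### Runs

A *run* is a sequence of strictly positive vectors $z_0,\dots,z_m$ with the following properties. Write $r_j=z_j-z_{j-1}$, $r_0=0$, and $\theta_j=z_{j-1}+r_{j-1}$. We require $r_m=0$. Whenever $r_j\ne0$, we require $\theta_j>0$ and $r_j\perp\theta_j$. The *gain* of the run is $\sum_{j:\,r_j\ne0}\langle r_j,\phi(\theta_j)\rangle$.

Runs can be scaled and concatenated. At a sufficiently small scale, a run is a feasible trajectory of both algorithms, and its gain is their regret.

We use two kinds of runs. A *slow run* follows arcs in $S^\circ$ by small turns separated by zero payoffs. As its mesh tends to zero, the ratio of its final and initial norms tends to $1$, and its gain tends to $\|z_0\|\int\phi$.

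For a *short run*, take $z_0\in S^\circ$, a unit vector $e\perp z_0$, and $k\in\{1,3\}$. For $j\le k$, let $r_j$ be the projection of $ae$ onto $\theta_j^\perp$. Then finish with a zero payoff. For small $a$ this is a run, and $r_j=ae+O(a^2)$ for $j\le k$.

Let $H$ be smooth near $z_0$, with Hessian $Q$ there. Taylor expansion gives

$$
\langle r_j,\nabla H(\theta_j)\rangle-H(z_j)+H(z_{j-1})=r_j^\top Qr_{j-1}-\tfrac12r_j^\top Qr_j+O(a^3).
$$

Summing over $j$,

$$
\sum_{j=1}^k\langle r_j,\nabla H(\theta_j)\rangle-H(z_k)+H(z_0)=\Big(\frac k2-1\Big)a^2e^\top Qe+O(a^3).\tag{5}
$$

For $H=\|\cdot\|$, the sum on the left vanishes and $e^\top Qe=1$. Hence $k=1$ increases the norm and $k=3$ decreases it.

### A potential for all runs

Let $p_0=\mathbf 1/\sqrt n$. A *loop* is a run from $p_0$ to $\rho p_0$ for some $\rho>0$. Denote its gain by $G$. A short run followed by a slow return shows that both $\rho>1$ and $\rho<1$ occur. We claim that there is $b\in\mathbb R$ such that every loop satisfies

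$$
G\le b(\rho-1).\tag{6}
$$

A loop with $\rho=1$ and $G>0$ could be repeated at a small scale to give linear regret. Next, take loops with $\rho_+>1>\rho_-$, and put $b_\pm=G_\pm/(\rho_\pm-1)$. Start from a small norm $s_0$. Apply the first loop, suitably scaled, whenever the norm is at most $s_0$. Otherwise apply the second.

The norm stays in $[\rho_-s_0,\rho_+s_0]$, so all payoffs are feasible. Each loop gains $b_\pm$ times its change in norm. Each also changes the norm by at least a fixed amount. Thus the total increase and the total decrease both grow linearly, and they differ by $O(1)$. The regret would be linear if $b_+>b_-$. Therefore $\sup b_+\le\inf b_-$, and any $b$ between them satisfies (6).

Applying (6) to slow runs around polygons, in both orientations, shows that $\oint\phi=0$ in $S^\circ$. Define

$$
h(p)=b+\int_{p_0}^p\phi,\qquad H(z)=\|z\|\,h(z/\|z\|).
$$

The function $H$ is continuously differentiable, and $\nabla H(z)-\phi(z)$ is parallel to $z$.

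Take a run from $p\in S^\circ$ to $\rho p'$ with gain $G$, where $p'\in S^\circ$. Close it into a loop with slow runs at both ends. In the limit, (6) reads

$$
(h(p)-b)+G+\rho\,(b-h(p'))\le b(\rho-1).
$$

By scaling, every run therefore satisfies

$$
\sum_{j:\,r_j\ne0}\langle r_j,\nabla H(\theta_j)\rangle\le H(z_m)-H(z_0).\tag{7}
$$

### The potential is linear

Fix an open convex cone whose closure meets the unit sphere inside $S^\circ$. Average $H(Oz)$ over rotations $O$, using a smooth probability density supported close to the identity. The result $\widetilde H$ is smooth and $1$-homogeneous on this cone. These rotations map sufficiently short runs in the cone to runs, so (7) holds for $\widetilde H$ on such runs.

Using (5) with $k=1$ and $k=3$, we get $e^\top\nabla^2\widetilde H(z)e=0$ for all $e\perp z$. Homogeneity gives $\nabla^2\widetilde H(z)z=0$. Thus the Hessian vanishes and $\widetilde H$ is linear. Shrinking the support of the density and enlarging the cone shows that $H(z)=\langle q,z\rangle$ for some $q$.

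It follows that $\phi(x)-q$ is parallel to $x$. Summing coordinates gives $\phi(x)=q+(1-\langle\mathbf 1,q\rangle)x$, which extends to the boundary by continuity. Evaluating at a point with $x_i=0$ gives $q_i\ge0$. This proves Theorem 3. ∎

## D Proof of the Characterization

Assume $|g|\le1$, and regard $g$ and $r$ as functions on $S\times[0,1]^n$.

### A control problem

For small $\eta>0$, define

$$
F(p,\ell)=\frac{[p+\eta r(p,\ell)]^+}{\|[p+\eta r(p,\ell)]^+\|}.
$$

As in Lemma 1, the denominator lies in $[1,\sqrt{1+n\eta^2}]$. By the contraction principle, there is a continuous function $u:S\to\mathbb R$ with $|u|\le\eta^{-2}$ and

$$
u(p)=\max_\ell\big\{g(p,\ell)+(1-\eta^2)\,u(F(p,\ell))\big\}.
$$

Turns lead from $p$ to any $p'$ in $k\le C(1+\|p-p'\|/\eta)$ steps of $F$. Hence

$$
u(p)\ge-k+(1-\eta^2)^ku(p')\ge u(p')-2k.
$$

Fix $p_0\in S$, and put $U=\eta(u-u(p_0))$ and $V_\eta=\eta^2u(p_0)$. We obtain

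$$
|U(p)-U(p')|\le C(\|p-p'\|+\eta).\tag{8}
$$

In particular, $U$ is bounded independently of $\eta$, and $\eta^2u=V_\eta+O(\eta)$. Uniformly in $p$,

$$
\max_\ell\left\{g(p,\ell)+\frac{U(F(p,\ell))-U(p)}\eta\right\}=V_\eta+O(\eta).\tag{9}
$$

### Encoding the value function

Let $w$ be either $\eta^{-1/2}+U$ or $\eta^{-1/2}-U$. For small $\eta$, it lies between $\frac12\eta^{-1/2}$ and $2\eta^{-1/2}$. For each $p$, choose

$$
\hat p\in\arg\max_{p'\in S}w(p')\langle p',p\rangle,\qquad q(p)=w(\hat p)\hat p .
$$

With $M=2\sqrt{n/\eta}$, the map $q/M$ defines a selection deviation $\psi$ for the compact set $K=\{w(p')p'/M:p'\in S\}$. It satisfies $M\langle r,\psi(p)\rangle=\langle r,q(p)\rangle$ for all $r\perp p$.

Let $\delta=\|\hat p-p\|$. Comparing $\hat p$ with $p$ gives $w(p)\le w(\hat p)(1-\delta^2/2)$. By (8), $\eta^{-1/2}\delta^2\le C(\delta+\eta)$. Hence $\delta=O(\sqrt\eta)$.

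Fix $\ell$, and write $r=r(p,\ell)$, $\hat r=r(\hat p,\ell)$, and $p'=F(\hat p,\ell)$. Thresholding can only increase an inner product with $p\ge0$, so

$$
\langle p',p\rangle\ge\langle\hat p,p\rangle+\eta\langle\hat r,p\rangle-O(\eta^2).
$$

Since $r\perp p$ and $\hat r\perp\hat p$, and $r(\cdot,\ell)$ is Lipschitz,

$$
\langle\hat r,p\rangle+\langle r,\hat p\rangle=\langle\hat r-r,p-\hat p\rangle=O(\delta^2)=O(\eta).
$$

The choice of $\hat p$ gives $w(p')\langle p',p\rangle\le w(\hat p)\langle\hat p,p\rangle$. Also, $\langle\hat p,p\rangle=1-O(\eta)$. Together these estimates yield $w(p')\le w(\hat p)\big(1+\eta\langle r,\hat p\rangle+O(\eta^2)\big)$, that is,

$$
\frac{w(F(\hat p,\ell))-w(\hat p)}\eta\le M\langle r(p,\ell),\psi(p)\rangle+O(\sqrt\eta).\tag{10}
$$

### The two inequalities

By uniform continuity, $g(\hat p,\ell)-g(p,\ell)\to0$ uniformly as $\eta\to0$.

For $w=\eta^{-1/2}-U$, combine (10) with (9) at $\hat p$. For every $\ell$, this gives

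$$
g(p,\ell)\le V_\eta+o(1)+M\langle r(p,\ell),\psi_1(p)\rangle .
$$

For $w=\eta^{-1/2}+U$, let $\ell^*(p)$ attain the maximum in (9) at $\hat p$. Then (10) gives

$$
g(p,\ell^*(p))\ge V_\eta-o(1)-M\langle r(p,\ell^*(p)),\psi_2(p)\rangle .
$$

Now take any deterministic algorithm that controls all selection deviations. Sum the first inequality along an arbitrary sequence, and the second along the sequence $\ell^t=\ell^*(x^t)$. Let $T\to\infty$ with $\eta$ fixed. Both the lower and the upper limit of the worst-case average of $g$ lie within $o(1)$ of $V_\eta$, where the error tends to zero with $\eta$.

RM⁺ is such an algorithm by Proposition 1. Hence $V_\eta$ converges as $\eta\to0$. Its limit $V(g)$ satisfies all the claims of Theorem 4. ∎

## E Maximality for Lipschitz Deviations

We use the following result of Hirsch, Papadimitriou, and Vavasis (1989). For each $m\ge3$ there are $L,c>0$ such that, for all sufficiently small $\varepsilon$, any deterministic algorithm that finds an $\varepsilon$-approximate fixed point of every $L$-Lipschitz self-map of a fixed $m$-dimensional cube needs at least $c\,\varepsilon^{-(m-2)}$ function evaluations in the worst case.

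We also need two lemmas. Gradients of functions on $S$ are taken along the sphere.

**Lemma 3.** *Let $h$ be twice continuously differentiable on $S$. Suppose that, outside a compact set $D\subset S^\circ$, it equals $\langle p_0,p\rangle$ plus a constant, where $p_0\in S$. There is a $2$-Lipschitz selection deviation $\psi$ such that*

$$
M\langle r,\psi(p)\rangle=\langle r,\nabla h(p)\rangle\quad\text{for all }r\perp p.
$$

*The constant $M$ depends only on $n$, $D$, and a bound on the $C^2$ norm of $h$.*

*Proof.* For a sufficiently large constant $b$, the function $H(z)=\|z\|(h(z/\|z\|)+b)$ is convex on the orthant. Indeed, its Hessian at $p$ annihilates $p$, and on $p^\perp$ it equals $(h+b)I$ plus the spherical Hessian of $h$.

Its gradient $\nabla h(p)+(h(p)+b)p$ is nonnegative for large $b$. On $D$, this holds because the coordinates of $p$ are bounded away from zero. Off $D$, it holds because $\nabla h=p_0-\langle p_0,p\rangle p$.

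Convexity and homogeneity give $\langle\nabla H(p'),p\rangle\le H(p)=\langle\nabla H(p),p\rangle$. Thus $q(p)=\nabla H(p)/M$ is a maximizer over $K=q(S)$. For large $M$, we have $\|q\|_1\le1$, and $\psi(x)-x=q(x)-\|q(x)\|_1x$ is $1$-Lipschitz. ∎

**Lemma 4.** *There are smooth functions $B_*,A_1,\dots,A_m,E_1,\dots,E_m$ on $\mathbb R^m$, each $2\pi$-periodic in every coordinate, such that everywhere*

$$
\|A_i\,dB_*+dE_i-dy_i\|\le\frac1{2m}\qquad(i=1,\dots,m).
$$

*Proof.* Start with all functions equal to zero. For $j=1,\dots,m$ in turn, choose a large integer $N$, put $\epsilon=N^{-1/2}$, and make the simultaneous updates

$$
\begin{aligned}
B_*&\leftarrow B_*+\epsilon\sin(Ny_j),\\
A_i&\leftarrow A_i+2\delta_{ij}\epsilon\cos(Ny_j),\\
E_i&\leftarrow E_i-\epsilon A_i\sin(Ny_j)-\delta_{ij}\frac{\sin(2Ny_j)}{2N}.
\end{aligned}
$$

The form $A_i\,dB_*+dE_i$ changes by

$$
\delta_{ij}\,dy_j+2\delta_{ij}\epsilon\cos(Ny_j)\,dB_*-\epsilon\sin(Ny_j)\,dA_i,
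$$

where $A_i$ and $B_*$ denote the old functions. Choose $N$ so that the last two terms have total norm at most $1/(2m^2)$. ∎

### Proof of Theorem 5

**Step 1: coordinates.** Let $\omega=\langle\phi(p),dp\rangle$. If $d\omega$ vanished on the simply connected set $S^\circ$, then $\phi$ would be conservative by continuity. So $d\omega$ has maximal rank $2s\ge2$, and this rank is constant near some $p_0\in S^\circ$.

Darboux's theorem for closed two-forms of constant rank gives coordinates centered at $p_0$ in which $d\omega=\sum_{i\le s}da_i\wedge db_i$. Write $b=b_1$. Collect $b_2,\dots,b_s$ and the remaining coordinates in $y\in\mathbb R^m$, where

$$
m=n-2-s\ge\frac{n-3}2 .
$$

Restrict to a coordinate ball on which $\langle p_0,p\rangle$ has negative radial derivative away from the origin. This is possible because its maximum at $p_0$ is nondegenerate.

Let $\varrho(y)$ be smooth and radial. Choose it to vanish for $\|y\|\le2$, to have positive radial derivative elsewhere, and to tend to infinity. Put

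$$
Q=\tfrac12(\|a\|^2+b^2)+\varrho(y).
$$

Dilate the coordinates so that the ball contains $\{Q\le2\}$. On this set, for some $\nu>0$ and some smooth $f$ with compact support in $S^\circ$,

$$
\omega-df=\nu\Big(a_1\,db+\sum_{i=2}^sa_i\,dy_{i-1}\Big).
$$

**Step 2: a background field.** Choose smooth nondecreasing functions $\tau_1,\tau_2$ that are constant on $[2,\infty)$. Require $\tau_1(v)=v$ and $\tau_2(v)=0$ on $[0,1]$. Require also $\tau_1'>0$ on $[0,2)$ and $\tau_2(2)=1$. Define

$$
h_0=-\tau_1(Q)-\tau_2(Q)\,(1-\langle p_0,p\rangle),
$$

using the constant values of $\tau_1,\tau_2$ outside the chart.

The radial derivative of $h_0$ is negative on $\{0<Q<2\}$. Outside $\{Q<2\}$, the function equals $\langle p_0,p\rangle$ plus a constant. So its only critical points in $S$ lie in $\{Q=0\}$.

Fix $\lambda>0$ so small that $\lambda(\omega-df)+dh_0$ is bounded away from zero outside $\mathcal N=\{Q\le\frac12\}$. Write $\lambda'=\lambda\nu$.

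**Step 3: a fixed-point instance.** Let $F$ be an $L$-Lipschitz self-map of a fixed cube contained in $\{\|y\|\le\frac14\}$. Let $\Pi$ be the projection onto that cube. Multiply $F(\Pi y)$ by a Lipschitz cutoff that equals $1$ for $\|y\|\le\frac12$ and $0$ for $\|y\|\ge\frac34$. Call the result $F_0$.

Let $\zeta\ge0$ be smooth and compactly supported, with integer translates summing to $1$. For a large integer $k$, set

$$
X(y)=\sum_{j\in\mathbb Z^m}\zeta(ky-j)\,F_0(j/k)-y .
$$

From now on, constants are independent of $F$ and $k$. The sum is within $C/k$ of $F_0(y)$, and the field $X$ has the following properties.

- $X(y)=-y$ for $\|y\|\ge1$.
- $\|DX\|\le C$ and $\|D^2X\|\le Ck$.
- The value and derivatives of $X$ at a point are determined by $O(1)$ evaluations of $F$.
- If $\|X(y)\|=O(1/k)$, then $\|y\|\le\frac12$ and $\Pi y$ is an $O(1/k)$-approximate fixed point of $F$.

Let $\chi$ be a smooth radial cutoff that equals $1$ for $\|y\|\le1$ and $0$ for $\|y\|\ge2$. Let $E_0$ be a primitive of the radial form $-(1-\chi)\langle y,dy\rangle$. With the functions of Lemma 4, define

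$$
\begin{aligned}
A(y)&=k^{-2}\chi(y)\sum_iX_i(y)A_i(ky),\qquad B(y)=k^{-2}B_*(ky),\\
E(y)&=k^{-4}\chi(y)\sum_iX_i(y)E_i(ky)+k^{-3}E_0(y).
\end{aligned}
$$

On bounded sets, these functions have $C^2$ norm $O(1)$ and $C^1$ norm $O(1/k)$. Identifying forms with vectors, Lemma 4 gives

$$
\|k^3(A\,dB+dE)-X\|\le\tfrac12\|X\|+C/k.\tag{11}
$$

For $\|y\|\ge2$, we have exactly $k^3(A\,dB+dE)=-y$.

**Step 4: embedding the instance.** Put

$$
P=a_1A-\tfrac12A^2+bB-\tfrac12B^2+\lambda'\big(E-A(b-B)\big).
$$

Let $\xi$ be a fixed smooth cutoff that equals $1$ near $\mathcal N$ and is supported in $\{Q<1\}$. Define

$$
h=h_0-\lambda f+\xi P,\qquad\Omega=\lambda\omega+dh .
$$

The function $h$ satisfies the hypotheses of Lemma 3 with a fixed set $D$ and a uniformly bounded $C^2$ norm. Outside $\mathcal N$, we have $\|\Omega\|\ge c$ for large $k$, by Step 2.

On $\mathcal N$, write $u=a_1-A$ and $v=b-B$. Direct expansion gives

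$$
\begin{aligned}
\Omega={}&\lambda'(A\,dB+dE)-d\varrho+\lambda'\Big(u\,db-v\,dA+\sum_{i\ge2}a_i\,dy_{i-1}\Big)\\
&-u\,du-v\,dv-\sum_{i\ge2}a_i\,da_i .
\end{aligned}
$$

The coefficients of $da_1$, of $da_i$ for $i\ge2$, and of $db$ are $-u$, $-a_i$, and $\lambda'u-v$. Coordinate norms and spherical norms are equivalent on $\mathcal N$. Hence $|u|+|v|+\sum_{i\ge2}|a_i|\le C\|\Omega\|$. The $dy$ components now give

$$
\|\lambda'(A\,dB+dE)-d\varrho\|\le C\|\Omega\|.
$$

For $\|y\|\ge2$, both terms on the left point inward, so the left side is at least $2\lambda'k^{-3}$. For $\|y\|\le2$, we have $d\varrho=0$ and can apply (11). We conclude that, for large $k$,

$$
\|\Omega(p)\|\le k^{-4}\quad\Longrightarrow\quad p\in\mathcal N\ \text{ and }\ \|F(\Pi y)-\Pi y\|\le C/k.\tag{12}
$$

**Step 5: the loss sequence.** When the algorithm outputs $p^t$, view $\Omega(p^t)$ as a tangent vector. Let $r^t$ be the vector of length $\frac12$ in its direction, or zero if it vanishes. This payoff is feasible. For the deviation $\psi$ that Lemma 3 associates with $h$,

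$$
\lambda R^T(\phi)+MR^T(\psi)=\frac12\sum_{t=1}^T\|\Omega(p^t)\|.\tag{13}
$$

Simulating $T$ rounds and testing each resulting candidate $\Pi y$ is a deterministic procedure that evaluates $F$ at most $CT$ times. Take $k=\lceil C'T^{1/(m-2)}\rceil$, with $C'$ sufficiently large. By the fixed-point lower bound, there is an $F$ for which this procedure finds no $(C/k)$-approximate fixed point.

For that $F$, (12) gives $\|\Omega(p^t)\|>k^{-4}$ in every round. By (13),

$$
\max\{R^T(\phi),R^T(\psi)\}\ge cT^{1-4/(m-2)}\ge cT^{1-8/(n-7)}.\qquad∎
$$
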